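\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bDel}{\mathbf{\Delta}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\DeclareMathOperator{\clip}{clip}

\title{Universal Noise Filters for Stable Generation of Graph Signals}
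\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models driven by graph neural networks (GNNs) produce signal distributions that are stable to graph perturbations. In this paper we prove a converse. On dense graphs, a family of distributions of bounded signals can be approximated by a single GNN diffusion, uniformly over all large graphs, if and only if it is stable and consistent under cloning of nodes. One scalar state per node, one neighborhood aggregation and one mean readout suffice, provided the driving noise passes through a graph filter. Filtering the drift or the initial distribution is not enough: for a simple stable target, such models need an error amplification factor of order $\sqrt N$ on $N$ nodes. We determine all polynomial noise filters for which the characterization holds; the simplest is $(\bI-\mb L)^2$. With filters of logarithmic order, the approximation theorem extends to sparse graphs that are spectrally close to dense ones. It also implies that stable families can be learned from a number of signals that does not depend on $N$.
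\end{abstract}

\section{Introduction}

A generative model for graph signals assigns a probability distribution to every graph on which it is run. Since graphs such as functional connectomes are estimated from data, this assignment should ignore node labels and should tolerate errors in the edges. Current models run a differential equation whose drift adds a learned GNN to a fixed graph filter \cite{yang,source}.

Schmidt and Mateos showed that these dynamics inherit the structural stability of graph filters and GNNs \cite{gama}. They bounded the Wasserstein distance between the outputs on a nominal and a perturbed graph \cite{flows,source}, and designed drift filters that make the bound small \cite{source,journal}. Their experiments suggest that robustness need not cost generative quality. The bounds, however, do not say which distributions a stable model can produce. A model that is both accurate and stable can exist only if the target itself depends stably on the graph. We ask whether this condition is sufficient, with networks and stability constants that do not grow with the graph.

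The closest results concern the approximation of functions. Random node features make GNNs universal on graphs of bounded size \cite{abboud}, and propagating them through the graph gives expressive positional encodings \cite{rfp,pearl}. Across sizes, the picture is more restrictive. Message passing is universal only for the tree distance of color refinement \cite{boker}, and independent random features do not restore universality under a size-independent Lipschitz bound \cite{nerem}. Higher-order graphon networks are universal, but are typically discontinuous in cut distance \cite{herbst}; see also \cite{yao} on invariant functions of inputs of any size. Generation raises two further difficulties. Individual samples must break symmetries that their distribution respects, so there is no given equivariant function to approximate. Moreover, all the memory of the computation must be held in the one number per node that becomes the output.

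We answer the question affirmatively for dense graphs and their spectral neighborhoods, by moving the graph filter from the drift to the noise. In Section~\ref{sec:stab} we show that the resulting models are stable, and that the models of \cite{source} miss a simple stable target (Theorem~\ref{thm:barrier}). Section~\ref{sec:univ} contains the main result: a finite list of networks, independent of the graph size, approximates every target to within its own modulus of stability (Theorem~\ref{thm:main}). In Section~\ref{sec:filters} we characterize the families that can be generated and the filters that generate them (Theorem~\ref{thm:char}). Section~\ref{sec:concl} discusses limitations. Our proofs borrow ideas from randomized low-rank approximation \cite{hmt}, weak regularity \cite{fk} and finite exchangeability \cite{df}.

\section{Preliminaries}

\subsection{Graph Signal Processing}

We represent a graph on $N$ nodes by a symmetric graph shift operator (GSO) $\bS$ with spectral norm $\|\bS\|\le1$. The main example is $\bS=\bI-\mb L$, where $\mb L$ is the normalized Laplacian. A graph filter is a matrix $f(\bS)$, with frequency response $f:[-1,1]\to\R$. We write $\bJ=\mb1\mb1^\top/N$, use $\bP$ for permutation matrices, and let $\clip$ be the entrywise projection onto $[-1,1]$. Errors are measured per node. For a vector or matrix with $N$ rows, set $|\bx|_N\coloneqq\|\bx\|_F/\sqrt N$, and let $\W$ be the Wasserstein-2 distance for this norm. We often use that $\W^2$ is jointly convex under mixtures.

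For $B\ge2$ and $\tau\ge0$, let $\mathcal G_N(B,\tau)$ consist of the GSOs whose absolute row sums are at most $B$ and which satisfy
\[
\|\bS-\bS_0\|\le\tau\quad\text{for some matrix $\bS_0$ with entries in }[-B/N,B/N].
\]
The \emph{dense} GSOs are $\mathcal D_N\coloneqq\mathcal G_N(B,0)$; they satisfy $\|\bS\|_F\le B$. They include $\bI-\mb L$ for every graph with weights in $[0,1]$ and degrees at least $N/B$. For $\tau>0$ the class also contains sparse graphs, such as sufficiently good expanders of bounded degree.

\subsection{Stable Families of Distributions}

A \emph{family} $p$ on a set $\mathcal C$ of GSOs assigns to each $\bS\in\mathcal C$ a law $p_{\bS}$ on $[-1,1]^N$. For $\mathcal C$ consisting of GSOs of one size, its \emph{modulus of stability} is
\begin{equation}\label{eq:modulus}
\omega_p(\varepsilon)\coloneqq\sup\big\{\W(\bP_\#p_{\bS},p_{\tilde\bS}):\ \bS,\tilde\bS\in\mathcal C,\ \|\bP\bS\bP^\top-\tilde\bS\|\le\varepsilon\big\}.
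\end{equation}
Permutation equivariance is the statement $\omega_p(0)=0$. A relative perturbation $\mb L+\frac12(\mb E\mb L+\mb L\mb E)$, as in \cite{gama,source}, changes $\bS$ by at most $2\|\mb E\|$, so it is among those allowed in \eqref{eq:modulus}.

To compare sizes, clone every node $r$ times. This gives the GSO $\bS^{[r]}\coloneqq\bJ_r\otimes\bS$, whose signals consist of $r$ blocks of length $N$. Let $p^{[r]}_{\bS}$ be the law of a uniformly chosen block of a sample from $p_{\bS^{[r]}}$. Passing to a random block does not increase $\W$. Fix $B$, and write $\omega_{p,N}$ for the modulus on $\mathcal D_N$. A family on $\bigcup_N\mathcal D_N$ is \emph{stable}, respectively \emph{transferable}, if
\[
\lim_{\varepsilon\to0}\limsup_{N\to\infty}\omega_{p,N}(\varepsilon)=0,
\qquad\text{respectively}\qquad
\lim_{N\to\infty}\sup_{r\ge1}\sup_{\bS\in\mathcal D_N}\W(p^{[r]}_{\bS},p_{\bS})=0 .
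\]
Our running example uses two independent standard Gaussian vectors $\bz,\bz'$:
\begin{equation}\label{eq:example}
p^\star_{\bS}\coloneqq\text{law of }\clip(\sqrt N\bS^2\bz)\odot\clip(\sqrt N\bS^2\bz').
\end{equation}
Since $\|\bS^2-\tilde\bS^2\|_F\le2B\|\bS-\tilde\bS\|$, we have $\omega_{p^\star,N}(\varepsilon)\le4B\varepsilon$. Also $p^{\star[r]}_{\bS}=p^\star_{\bS}$. Thus $p^\star$ is stable and transferable.

\subsection{Generative Dynamics}

The models of \cite{source} solve a stochastic differential equation (SDE)
\begin{equation}\label{eq:old}
d\bx_t=b_t(\bx_t;\bS)\,dt+\bSig_t\,d\bw_t,\qquad t\in[0,1].
\end{equation}
The drift is Lipschitz and permutation equivariant, and $\bSig_t$ commutes with all permutations, that is, $\bSig_t=\sigma_t(\bI-\bJ)+\sigma_t'\bJ$. Let $m_b\ge0$ be a one-sided Lipschitz constant, so that $\langle b_t(\bx)-b_t(\by),\bx-\by\rangle\le m_b\|\bx-\by\|^2$. The stability bound of \cite[Thm.~1]{source} is proportional to $\Omega_1=\int_0^1e^{m_bs}ds$.

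We will need a standard concentration estimate. Shifting the initial state by $\mb v$ and the noise path by $\int\dot{\mb h}$ moves $\bx_t$ by at most $e^{m_b}(\|\mb v\|+\int\|\dot{\mb h}\|)$. Suppose that, after conditioning, the random part of the initial state is $\mb M\bz$ and that of the noise is an independent $\int\bSig'_td\bw_t$ with $\|\bSig'_t\|\le1$. The Gaussian Poincar\'e inequality states that a function that is $c$-Lipschitz in the Cameron--Martin norm has variance at most $c^2$ \cite[Sec.~5.5]{bogachev}. Hence the conditional variance satisfies
\begin{equation}\label{eq:poincare}
\operatorname{Var}g(\bx_t)\le(\|\mb M\|^2+1)\,e^{2m_b}
\end{equation}
for every $g:\R^N\to\R$ that is $1$-Lipschitz in the Euclidean norm.

\section{Stability Properties}\label{sec:stab}

\subsection{Problem Formulation}

Given a frequency response $f$, we drive the dynamics first by common noise, then by graph-filtered noise, and finally by white noise:
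\begin{equation}\label{eq:model}
d\bx_t=u_t(\bx_t;\bS)\,dt+\bSig_t(\bS)\,d\bw_t,\quad\bx_0\sim\mathcal N(\mb0,\bI),\qquad
\bSig_t(\bS)\coloneqq\begin{cases}\sqrt N\,\bJ,&t<\frac13,\\ \sqrt N\,f(\bS),&\frac13\le t<\frac23,\\ \bI,&t\ge\frac23.\end{cases}
\end{equation}
The noise power per node in the three phases is $1$, $\|f(\bS)\|_F^2$ and $1$. The drift is a GNN with one aggregation and one mean readout,
\begin{equation}\label{eq:network}
u_t(\bx;\bS)_i\coloneqq\Psi_t\Big(h_i,\ \frac1N\sum_j\rho(h_j)\Big),\qquad h_i\coloneqq\Big(x_i,\ \sum_jS_{ij}\phi(x_j)\Big).
\end{equation}
Here $\phi$ and $\rho$ are bounded, Lipschitz and vector valued. The map $\Psi_t$ is piecewise continuous in $t$, and both its Lipschitz constant and $\Psi_t(0)$ are bounded in $t$. A \emph{network} $u$ is such a triple of maps; it does not depend on $N$ or $\bS$. Every network has a constant $\ell$ with
\begin{equation}\label{eq:lip}
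|u_t(\bx;\bS)-u_t(\tilde\bx;\tilde\bS)|_N\le\ell\big(|\bx-\tilde\bx|_N+\|\bS-\tilde\bS\|\big),\qquad|u_t(\mb0;\bS)|_N\le\ell .
\end{equation}
Let $\pi^u_{\bS}$ be the law of $\bx_1$. A family $p$ on the dense GSOs is \emph{generable with $f$} if
\[
\inf_u\ \limsup_{N\to\infty}\ \sup_{\bS\in\mathcal D_N}\W(\pi^u_{\bS},p_{\bS})=0 .
\]
We seek to identify these families.

\subsection{Equivariance, Stability and Transferability}

The drift and the noise filter commute with relabeling, and the laws of $\bx_0$ and $\bw$ are permutation invariant. Hence $\pi^u_{\bP\bS\bP^\top}=\bP_\#\pi^u_{\bS}$. Stability follows from a synchronous coupling, as in \cite{source}.

\begin{proposition}\label{prop:stable}
Let $\bx_t,\tilde\bx_t$ solve \eqref{eq:model} on $\bS,\tilde\bS$ with the same $\bx_0$ and $\bw$. Then
\[
\big(\E|\bx_1-\tilde\bx_1|_N^2\big)^{1/2}\le e^\ell\big(\ell\|\bS-\tilde\bS\|+\|f(\bS)-f(\tilde\bS)\|_F\big).
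\]
If $f(\lambda)=\sum_{j=2}^Kf_j\lambda^j$ and $\bS,\tilde\bS\in\mathcal D_N$, then $\|f(\bS)-f(\tilde\bS)\|_F\le B\sum_jj|f_j|\cdot\|\bS-\tilde\bS\|$.
\end{proposition}

\begin{proof}
Let $d(t)$ be the root mean square (RMS) of $|\bx_t-\tilde\bx_t|_N$. By \eqref{eq:lip} and It\^o's isometry, $d(t)\le\ell\int_0^td(s)\,ds+\ell\|\bS-\tilde\bS\|+\|f(\bS)-f(\tilde\bS)\|_F$, and Gr\"onwall's inequality applies. For the second claim, write $\bS^j-\tilde\bS^j=\sum_{a+b=j-1}\bS^a(\bS-\tilde\bS)\tilde\bS^b$. Since $j\ge2$, each term has a factor $\bS$ or $\tilde\bS$, whose Frobenius norm is at most $B$.
\end{proof}

\begin{proposition}\label{prop:transfer}
Let $f$ be a polynomial with $f(0)=0$. For every network $u$ there is $C$ such that $\W(\pi^{u\,[r]}_{\bS},\pi^u_{\bS})\le C/\sqrt N$ for all $r$, $N$ and $\bS\in\mathcal D_N$.
\end{proposition}

\begin{proof}
We have $f(\bS^{[r]})=\bJ_r\otimes f(\bS)$. So before time $2/3$, every block of the system on $\bS^{[r]}$ receives the same noise $\bSig_t(\bS)\,d\bar\bw_t$, where $\bar\bw=r^{-1/2}\sum_a\bw^a$ is a standard Brownian motion. Let $\by^a$ solve \eqref{eq:model} on $\bS$ with the initial state and noise of block $a$. Given the shared noise, $\by^1,\dots,\by^r$ are independent and identically distributed.

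Each entry of $\bS\phi(\by)$ and of the readout is an $O(N^{-1/2})$-Lipschitz function of $\by$. By \eqref{eq:poincare}, these quantities, computed from $\by^a_t$, are within $O(N^{-1/2})$ in RMS of their averages over $a$. On the stacked signal $(\by^1_t,\dots,\by^r_t)$, aggregation with $\bS^{[r]}$ returns exactly the average of the $\bS\phi(\by^a_t)$. Its readout is therefore within $O(N^{-1/2})$ of the average of the block readouts. Thus the stacked signal solves the SDE on $\bS^{[r]}$ up to a drift error of RMS $O(N^{-1/2})$ per node. Gr\"onwall's inequality completes the proof.
\end{proof}

\subsection{Why the Noise Must Be Filtered}

The next result applies to \eqref{eq:old} with any drift filter, any GNN and any graph-filtered Gaussian initial state. It includes deterministic flows. Let $\theta_j=2\pi j/N$, and consider the dense ring $S_{jl}=(1+\cos(\theta_j-\theta_l))/N$.

\begin{theorem}\label{thm:barrier}
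There is an absolute constant $c>0$ with the following property. Let $N\ge6$, and let $\bx_t$ solve \eqref{eq:old} on the dense ring, with $|\sigma_t|\le1$. Let $\bx_0=g(\bS)\bz$, where $g$ is any response with $\E|\bx_0|_N^2\le1$. Then
\[
\W\big(\mathrm{law}(\bx_1),p^\star_{\bS}\big)\ge c-5e^{m_b}/\sqrt N .
\]
\end{theorem}

\begin{proof}
The range of $\bS$ is spanned by $1,\cos\theta,\sin\theta$, with eigenvalues $1,\frac12,\frac12$. Let $\bPi$ project onto the span of $\cos\theta,\sin\theta,\cos2\theta,\sin2\theta$. The reflections of the ring commute with $\bS$ and $\bPi$. Define the asymmetry
\[
a(\bx)\coloneqq\min_{\bP\text{ a reflection}}\tfrac12|\bPi\bx-\bP\bPi\bx|_N,
\]
which is $1$-Lipschitz for $|\cdot|_N$. It suffices to compare its means under the two laws.

Put $\bx^\circ=\frac13\cos\theta\cdot\frac13(1+\sin\theta)$. Its odd part about an axis $\varphi$ has squared norm $\frac1{162}(\sin^2\varphi+\frac14\cos^22\varphi)\ge\frac1{648}$. Now $\sqrt N\bS^2\bz$ is a combination of $1,\cos\theta,\sin\theta$ whose coefficients have a nondegenerate Gaussian law independent of $N$. So a sample of $p^\star_{\bS}$ is uniformly within $1/52$ of $\bx^\circ$ with probability bounded below. Hence $\int a\,dp^\star_{\bS}\ge c$.

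For the model, condition on $\bJ\bw$ and on the projection $\bar\bx_0$ of $\bx_0$ onto the range of $\bS$. Let $\mb m(\bar\bx_0)$ be the conditional mean of $\bx_1$. The remaining randomness has a reflection-invariant law, so $\mb m$ commutes with reflections. It is also $e^{m_b}$-Lipschitz. Since $\bar\bx_0$ is a constant plus one sinusoid, some reflection satisfies $|\bP\bar\bx_0-\bar\bx_0|_N\le2\pi|\bar\bx_0|_N/N$. Therefore $\E\,a(\mb m)\le\pi e^{m_b}/N$.

Finally, $g(0)^2(N-3)\le N$ gives $g(0)^2\le2$. Applying \eqref{eq:poincare} to four orthonormal directions yields $\E|\bPi(\bx_1-\mb m)|_N^2\le12e^{2m_b}/N$. Altogether, $\E\,a(\bx_1)\le5e^{m_b}/\sqrt N$.
\end{proof}

Accuracy $c/2$ thus forces $\Omega_1\gtrsim\sqrt N/\log N$, although the target is Lipschitz in the graph uniformly in $N$. One filtered Gaussian vector leaves a reflection unbroken. Filtered noise supplies as many independent vectors as needed, and we now show that this removes every obstruction.

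\section{Generating Stable Families}\label{sec:univ}

Throughout this section, fix $\varepsilon,\delta\in(0,\frac12]$ and $B\ge2$, and set
\begin{equation}\label{eq:params}
\eta\coloneqq\delta^2,\qquad\tau\coloneqq\varepsilon\delta^4/32 .
\end{equation}
We call $(f,\bS)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\bS\in\mathcal G_N(B,\tau),\qquad\|f(\bS)\|_F\le B,\qquad|f(\lambda)|\ge1/B\ \text{ for }2\tau\le|\lambda|\le1 .
\end{equation}
Note that $\tau$ does not depend on $B$.

The construction sets aside a random fraction $\eta$ of the nodes, called \emph{anchors}, to record the filtered noise. One aggregation of their records gives node features that determine the graph up to error $\varepsilon$. A stable target is then nearly exchangeable among nodes with similar features, so it is close to a mixture of product laws. The common noise selects the component of this mixture, and the white noise samples it.

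\subsection{Features That Determine the Graph}

Call $\bX\in\R^{N\times k}$ a \emph{sketch} of $\bS$ if some $\bA\in\R^{k\times N}$ satisfies
\[
\|\bA\|\le N^{-1/2},\qquad\|\bI-\bX\bA\|\le3/\eta,\qquad\|\bS(\bI-\bX\bA)\|\le4\tau/\eta .
\]
Its \emph{features} are the rows of $\bF=(\bX,\bS\bX)\in\R^{N\times2k}$.

\begin{lemma}\label{lem:rigid}
If sketches of two GSOs $\bS,\bS'$ have features with $|\bF-\bF'|_N\le\tau$, then $\|\bS-\bS'\|\le\varepsilon$.
\end{lemma}

\begin{proof}
Put $\bDel=\bS-\bS'$, $\mb M=\bX\bA$ and $\mb M'=\bX'\bA'$. The matrix $\bDel\bX=(\bS\bX-\bS'\bX')+\bS'(\bX'-\bX)$ has norm at most $2\tau\sqrt N$. Hence $\|\bDel\mb M\|\le2\tau$, and likewise $\|\bDel\mb M'\|\le2\tau$. Since the GSOs are symmetric,
\[
\bDel=\bDel\mb M+(\bDel\mb M')^\top(\bI-\mb M)+(\bI-\mb M')^\top\bS(\bI-\mb M)-\big(\bS'(\bI-\mb M')\big)^\top(\bI-\mb M).
\]
Thus $\|\bDel\|\le2\tau+6\tau/\eta+24\tau/\eta^2\le32\tau/\eta^2=\varepsilon$.
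\end{proof}

For $h>0$ and $R\in h(\mathbb N+\frac12)$, let $Q:\R^k\to\R^k$ round to $h\mathbb Z^k$ on $[-R,R)^k$, with ties rounded up, and vanish elsewhere. Let $\mb Z\in\R^{N\times k}$ be standard Gaussian. Independently, let the anchor set $\mathcal A$ contain each node independently with probability $\eta$. Define $\bY$ and the rows of $\bX$ by
\begin{equation}\label{eq:X}
\bY\coloneqq\sqrt Nf(\bS)\mb Z,\qquad X_i\coloneqq\eta^{-1}1_{\{i\in\mathcal A\}}\,Q(Y_i).
\end{equation}
By the bound on row sums, the rows of $(\bX,\bS\bX)$ lie in the cube $\mathcal K\coloneqq[-BR/\eta,BR/\eta]^{2k}$.

\begin{lemma}\label{lem:sketch}
There are $k,h,R,N_0$, depending only on $\varepsilon,\delta,B$, such that for $N\ge N_0$ and admissible $(f,\bS)$, the matrix $\bX$ in \eqref{eq:X} is a sketch of $\bS$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Let $\bPi$ be the spectral projector of $\bS$ for $|\lambda|\ge2\tau$. Let $\mb G$ invert $f(\bS)$ on the range of $\bPi$ and vanish on its kernel. By \eqref{eq:admissible}, $\operatorname{rank}\bPi\le B^4$ and $\|\mb G\|_F^2\le B^6$. Take $\bA=\mb Z^\top\mb G/(k\sqrt N)$. Then $\bY\bA$ is an average of $k$ independent copies of $f(\bS)\bz\bz^\top\mb G$, whose mean is $\bPi$. Gaussian moment bounds give
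\[
N\,\E\|\bA\|_F^2\le B^6/k,\qquad\E\|\bY\bA-\bPi\|_F^2\le3B^8/k .
\]
Let $\mb D$ be diagonal with entries $\eta^{-1}1_{\{i\in\mathcal A\}}$, and let $\mb O$ be the diagonal indicator of $Y_i\notin[-R,R)^k$. Rounding changes each remaining entry by at most $h$, so
\[
\bX\bA=\mb D(\bI-\mb O)\bPi+\mb E,\qquad\|\mb E\|\le\eta^{-1}\big(\|\bY\bA-\bPi\|+h\sqrt{kN}\,\|\bA\|\big).
\]
Consequently,
\[
\bS(\bI-\bX\bA)=\bS(\bI-\bPi)+(\bS-\bS_0)\big(\bI-\mb D(\bI-\mb O)\big)\bPi+\bS_0(\bI-\mb D)\bPi+\bS_0\mb D\mb O\bPi-\bS\mb E .
\]
The first two terms have norms at most $2\tau$ and $\tau/\eta$. The columns of $\bS_0$ have squared norm at most $B^2/N$. The diagonal entries of $\bI-\mb D$ are independent and centered, with variance at most $1/\eta$. Also $\E\operatorname{tr}\mb O\le\E\|\bY\|_F^2/R^2\le kNB^2/R^2$. These facts yield
\[
\E\|\bS_0(\bI-\mb D)\bPi\|_F^2\le\frac{B^6}{\eta N},\qquad\E\|\bS_0\mb D\mb O\|_F^2\le\frac{kB^4}{\eta^2R^2}.
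\]
Choose $k$ large, then $h$ small, then $R$ and $N_0$ large. By Markov's inequality, with probability at least $1-\eta$ we have $\|\bA\|\le N^{-1/2}$, while $\mb E$, $\bS_0(\bI-\mb D)\bPi$ and $\bS_0\mb D\mb O$ all have norm at most $\tau/3$. On this event $\|\bS(\bI-\bX\bA)\|\le4\tau/\eta$ and $\|\bI-\bX\bA\|\le2+1/\eta\le3/\eta$.
\end{proof}

\subsection{Sampling From the Features}

Fix $k,h,R$ as in Lemma~\ref{lem:sketch}. Fix also a Lipschitz partition of unity $\chi=(\chi_1,\dots,\chi_q)$ on $\mathcal K$ whose supports have diameter at most $\tau/2$. Write $\Delta(\cdot)$ for the probability simplex on a finite set, and put $\bar\chi(\bF)\coloneqq\frac1N\sum_i\chi(F_i)\in\Delta([q])$. A \emph{rule} is a Lipschitz map
\[
\Theta:\mathcal K\times\Delta([q])\times[n]\to\Delta(\mathcal Y),
\]
where $n\in\mathbb N$ and $\mathcal Y\subset[-1,1]$ is finite. It defines the mixture of product laws
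\[
\nu^\Theta_{\bF}\coloneqq\frac1n\sum_{U=1}^n\ \bigotimes_{i=1}^N\Theta\big(F_i,\bar\chi(\bF),U\big).
\]

\begin{lemma}\label{lem:rule}
There are a finite list of rules and $N_0$, depending only on $\varepsilon,\delta,B$, with the following property. Let $N\ge N_0$. Let $\mathcal R$ be a set of pairs $(\bF,\nu)$, with $\bF\in\mathcal K^N$ and $\nu$ a law on $[-1,1]^N$, that is closed under relabeling. Suppose that any two members with $|\bF-\bF'|_N\le\tau$ satisfy $\W(\nu,\nu')\le\omega$. Then some rule in the list satisfies $\W(\nu^\Theta_{\bF},\nu)\le\omega+\delta$ for all $(\bF,\nu)\in\mathcal R$.
\end{lemma}

\begin{proof}
Let $\kappa\in(0,1)$ be small, with $4\kappa\operatorname{diam}(\mathcal K)^2\le\tau^2$. Constants in $O(\cdot)$ are absolute, and probability vectors are compared in total variation. Fix a finite $\kappa$-net $\mathcal Y$ of $[-1,1]$, and a finite set $\mathcal M\subset\Delta(\mathcal Y)^q$ that approximates every element to within $\kappa$ in all $q$ components. Fix a finite Lipschitz partition of unity $(\psi_j)$ on $\Delta([q])$ with supports of diameter at most $\kappa$. Choose $N_0$ with $\sqrt{q|\mathcal Y|/N_0}\le\kappa^2$. Recall that the histogram of $M$ independent draws from an alphabet of size $s$ is at expected distance at most $\sqrt{s/M}$ from its mean.

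Given $\bF$, color the nodes independently by $c_i\sim\chi(F_i)$. Call a coloring \emph{typical} if it has positive probability and its histogram is within $\kappa$ of $\bar\chi(\bF)$. The coloring is typical with probability at least $1-\kappa$.

\emph{Step 1: representatives.} For each $j$, choose $(\bF^j,\nu^j)\in\mathcal R$ with $\psi_j(\bar\chi(\bF^j))>0$, and a typical coloring $c^j$ of $\bF^j$. For $\bx\sim\nu^j$, round its entries to $\mathcal Y$ and form their histogram in each nonempty color class. As a function of these histograms, pick $\mu(\bx)\in\mathcal M$ within $\kappa$ of them. Let $\Lambda_j$ be the law of $\mu(\bx)$. If $j$ has no representative, choose $\Lambda_j$ arbitrarily. For any coloring $c$, set
\[
\xi_{j,c}\coloneqq\sum_{\mu\in\mathcal M}\Lambda_j(\mu)\bigotimes_i\mu_{c_i}.
\]

Let $\bar\nu^j$ be the average of $\bP_\#\nu^j$ over the group of permutations preserving $c^j$. We claim that $\W(\xi_{j,c^j},\bar\nu^j)=O(\sqrt\kappa)$. Given $\bx\sim\nu^j$, draw $\by\sim\bigotimes_i\mu(\bx)_{c^j_i}$. Then draw $\bP$ uniformly among the group elements that maximize the number of agreements between $\by$ and the rounding of $\bP\bx$. The conditional law of $\by$ given $\bx$ is invariant under the group. Hence $\bP$ is uniform on the group and independent of $\bx$, so $\bP\bx\sim\bar\nu^j$. In each class, the fraction of disagreements equals the distance between the two histograms. By Cauchy--Schwarz over the classes, the expected overall fraction is at most $\kappa+\sqrt{q|\mathcal Y|/N}\le2\kappa$. This proves the claim.

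\emph{Step 2: an arbitrary member.} Let $(\bF,\nu)\in\mathcal R$, let $\psi_j(\bar\chi(\bF))>0$, and let $c$ be a typical coloring of $\bF$. The histograms of $c$ and $c^j$ are within $3\kappa$. After relabeling $(\bF^j,\nu^j,c^j)$, which does not change $\Lambda_j$, the two colorings differ at no more than $3\kappa N$ nodes. Then $\W(\xi_{j,c},\xi_{j,c^j})=O(\sqrt\kappa)$. Moreover, every $\bP$ preserving $c^j$ satisfies
\[
|\bF-\bP\bF^j|_N^2\le\tau^2/4+3\kappa\operatorname{diam}(\mathcal K)^2\le\tau^2 .
\]
By hypothesis $\W(\nu,\bP_\#\nu^j)\le\omega$, and by convexity $\W(\nu,\bar\nu^j)\le\omega$. Step 1 now gives $\W(\nu,\xi_{j,c})\le\omega+O(\sqrt\kappa)$.

Average over the random coloring and over $j$ with weights $\psi_j(\bar\chi(\bF))$. Atypical colorings add at most $4\kappa$ to the squared distance. So $\nu$ is within $\omega+O(\sqrt\kappa)$ of
\begin{equation}\label{eq:mixture}
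\sum_{\mu\in\mathcal M}\Lambda\big(\mu\mid\bar\chi(\bF)\big)\bigotimes_i\sum_a\chi_a(F_i)\mu_a,\qquad\Lambda(\cdot\mid\alpha)\coloneqq\sum_j\psi_j(\alpha)\Lambda_j .
\end{equation}

\emph{Step 3: a finite list.} Replace each $\Lambda_j$ by a nearest point of a fixed finite $\kappa$-net of $\Delta(\mathcal M)$. Using a fixed order on $\mathcal M$, split $[0,1]$ into consecutive intervals $I_\mu(\alpha)$ of lengths $\Lambda(\mu\mid\alpha)$. With $n=\lceil|\mathcal M|/\kappa\rceil$, define
\[
\Theta(F,\alpha,U)\coloneqq\sum_{\mu\in\mathcal M}n\,\Big|I_\mu(\alpha)\cap\big[\tfrac{U-1}n,\tfrac Un\big]\Big|\ \sum_a\chi_a(F)\mu_a .
\]
This map is Lipschitz, and only finitely many such maps can arise. For all but $|\mathcal M|$ values of $U$, a single $\mu$ has weight one. Hence $\nu^\Theta_{\bF}$ is within $2\kappa$ of \eqref{eq:mixture} in total variation, and so within $O(\sqrt\kappa)$ in $\W$. Taking $\kappa$ small proves the lemma.
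\end{proof}

\subsection{Realization With a Scalar State}

A scalar differential equation preserves the order of its trajectories. We therefore implement a rule using only nondecreasing maps.

\begin{lemma}\label{lem:realize}
For every rule $\Theta$ there are a network $u$ and $N_0$ such that $\W(\pi^u_{\bS},\E\,\nu^\Theta_{\bF})\le3\delta$ for $N\ge N_0$ and all admissible $(f,\bS)$. Here $\bF=(\bX,\bS\bX)$ with $\bX$ as in \eqref{eq:X}.
\end{lemma}

\begin{proof}
\emph{Step 1: kicks.} A \emph{kick} is a map $\bx\mapsto(T(x_i,\vartheta_i))_i$, where $T$ is smooth and each $T(\cdot,\vartheta)$ is nondecreasing and is the identity outside a fixed compact interval $I$. The parameter $\vartheta_i$ may be absent. Otherwise it is a bounded Lipschitz function of the arguments of $\Psi_t$ in \eqref{eq:network}, and it must not change when entries of $\bx$ move within $I$. A \emph{program} starts at $\bx_0$, adds the noise of \eqref{eq:model}, applies kicks at finitely many fixed times, and ends with $\clip$. We claim that networks approximate any program in RMS, uniformly in $N$ and in admissible $(f,\bS)$.

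For a kick, put $T_s=(1-s)\,\mathrm{id}+sT$ for $0\le s\le1-\beta$, where $\beta>0$. The field $(T-\mathrm{id})\circ T_s^{-1}$ is smooth and vanishes outside $I$. Evaluated at $(x_i,\vartheta_i)$, it has the form \eqref{eq:network}. The parameters stay constant along its flow, so that flow is $T_s$, and it ends within $\beta|I|$ of the kick in every entry. Similarly, the flow of $\clip(\bx)-\bx$ for time $s$ ends within $e^{-s}|\bx|_N$ of $\clip(\bx)$. Kicks and $\clip$ are Lipschitz for $|\cdot|_N$, and all states of the program have bounded RMS, uniformly in $N,f,\bS$. So replacing these maps by the flows changes the output arbitrarily little.

Now speed up each flow to fit in its own window of length $t_0$ next to its nominal time, and use zero drift elsewhere. By Doob's inequality, the largest noise displacement within a window has RMS at most $2B\sqrt{t_0}$. The time integral of the drift's Lipschitz constant does not depend on $t_0$. By Gr\"onwall's inequality, the additional error is $O(\sqrt{t_0})$, which proves the claim.

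\emph{Step 2: recording the noise.} Let $\mathcal A$ be the set of nodes where $x_{0,i}$ exceeds its $(1-\eta)$-quantile. The first phase adds the same variable $\zeta\sim\mathcal N(0,\frac13)$ to all nodes. Let $U\in[n]$ indicate which of $n$ equally likely intervals contains $\zeta$. Split the second phase into $k$ equal parts; their increments are the columns of $\bY/\sqrt{3k}$, with $\bY$ as in \eqref{eq:X}. The third phase adds $\bz/\sqrt3$, with $\bz$ standard Gaussian. The objects $\mathcal A,U,\bY,\bz$ are independent.

Before the third phase, node $i$ thus receives $k+2$ numbers: $x_{0,i}$, $\zeta$ and the $Y_{ij}/\sqrt{3k}$. Assign each a \emph{digit}, namely its cell in the finite interval partition defining $\mathcal A$, $U$ or $Q$, respectively. The resulting word determines $1_{\{i\in\mathcal A\}}$, $U$ and $X_i$.

Given $\gamma>0$ and $M\ge1$, call node $i$ \emph{regular} if these numbers are at distance at least $\gamma$ from the breakpoints, and if they and $z_i/\sqrt3$ lie in $[-M,M]$. The expected fraction $\iota$ of irregular nodes tends to zero as $\gamma\to0$ and $M\to\infty$, uniformly in $N,f,\bS$. Indeed, $x_{0,i}$, $\zeta$ and $z_i$ have fixed laws. The variances of the $Y_{ij}$ average to at most $B^2$, their breakpoints are nonzero, and a centered Gaussian density of any variance is at most $1/|y|$ at $y$.

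Code the words of each length by $0,8M,16M,\dots$ in lexicographic order, giving the empty word the code $0$. After each of the $k+2$ numbers arrives, apply a kick without parameters that sends
\[
\mathrm{code}(w)+y\ \longmapsto\ \mathrm{code}\big(w,\mathrm{digit}(y)\big)
\]
whenever $|y|\le M$ and $y$ is at distance at least $\gamma$ from the breakpoints. This prescribes nondecreasing constant values on finitely many disjoint compact intervals, so such a kick exists. In the last of these kicks, send all words of non-anchors to $0$ instead. They come first in the order, so monotonicity is kept. After the third phase, a regular non-anchor is at $z_i/\sqrt3\in[-M,M]$. A regular anchor is within $M$ of its code, which is at least $8M$.

\emph{Step 3: decoding.} Choose Lipschitz maps $\phi:\R\to[-R/\eta,R/\eta]^k$ and $\phi_0:\R\to[0,1/\eta]^n$ that vanish on $I=[-2M,2M]$. Within distance $M$ of each anchor code, let them equal the values $X_i$ and $\mb e_U/\eta$ determined by its word, where $\mb e_U$ is a standard basis vector. Define
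\[
\tilde\bF\coloneqq\big(\phi(\bx),\bS\phi(\bx)\big),\qquad\tilde{\mb e}\coloneqq\frac1N\sum_i\phi_0(x_i),\qquad\vartheta_i\coloneqq\sum_{v=1}^n\tilde e_v\,\Theta\big(\tilde F_i,\bar\chi(\tilde\bF),v\big).
\]
The row $\tilde F_i\in\mathcal K$ is a Lipschitz function of $h_i$, and $\bar\chi(\tilde\bF)$ and $\tilde{\mb e}$ are mean readouts. So $\vartheta_i$ is a valid parameter for a kick on $I$; all maps are extended by projecting onto their compact convex domains.

Put $\vartheta^\ast_i=\Theta(F_i,\bar\chi(\bF),U)$. Decoding is exact at regular nodes, the bounds on $\phi,\phi_0$ do not depend on $\gamma,M$, and $|\mathcal A|/(\eta N)$ has mean $1$ and variance at most $1/(\eta N)$. Since $\|\bS\|\le1$ and $\Theta,\chi$ are Lipschitz,
\begin{equation}\label{eq:decode}
\E\,\frac1N\sum_i\|\vartheta_i-\vartheta_i^\ast\|^2\le C(\iota+1/N),
\end{equation}
where $C$ does not depend on $\gamma,M,N,f,\bS$.

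\emph{Step 4: sampling.} List $\mathcal Y$ as $g_1<\dots<g_J$, let $\Phi$ be the Gaussian distribution function, and define
\[
G(z,\vartheta)\coloneqq g_1+\sum_{l<J}(g_{l+1}-g_l)\,1\{\Phi(z)>\vartheta(g_1)+\dots+\vartheta(g_l)\}.
\]
The signal $y_i^\ast=G(z_i,\vartheta^\ast_i)$ has law $\E\,\nu^\Theta_{\bF}$. Let $G_s$ replace the indicators by smooth nondecreasing steps of width $s$. It is Lipschitz with values in $[-1,1]$, and $G_s(z_i,\vartheta_i^\ast)\ne y_i^\ast$ with probability at most $Js$.

Take a smooth bump $\varsigma$ that is supported in $I$, equals $1$ on $[-M,M]$, and is monotone on each side. At time $1$, apply the kick
\[
T(x,\vartheta)\coloneqq\varsigma(x)\,G_s(\sqrt3x,\vartheta)+(1-\varsigma(x))\,x,
\]
and then clip. The map $T$ is nondecreasing because $\varsigma'(x)(G_s-x)\ge0$, as $|G_s|\le1\le M$. A regular non-anchor outputs $G_s(z_i,\vartheta_i)$, and any other node is within $2$ of $y^\ast_i$. By \eqref{eq:decode}, the RMS distance from the output to $\by^\ast$ is at most
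\[
2\sqrt\eta+2\sqrt{Js}+C_s\sqrt{\iota+1/N}.
\]
Choose $s$, then $\gamma,M,N_0$, so that this is at most $5\delta/2$. Step 1 completes the proof.
\end{proof}

\subsection{Universality}

The four lemmata combine into our main result.

\begin{theorem}\label{thm:main}
For all $\varepsilon,\delta\in(0,\frac12]$ and $B\ge2$, there are a finite set $\mathcal U$ of networks and an integer $N_0$ with the following property. Let $N\ge N_0$, let $f$ be a frequency response, and let $\mathcal C$ be any set of $N$-node GSOs satisfying \eqref{eq:admissible}, with $\tau$ as in \eqref{eq:params}. Then every family $p$ on $\mathcal C$ satisfies
\[
\min_{u\in\mathcal U}\ \sup_{\bS\in\mathcal C}\ \W(\pi^u_{\bS},p_{\bS})\le\omega_p(\varepsilon)+6\delta .
\]
\end{theorem}

\begin{proof}
Let $\mathcal U$ contain the network from Lemma~\ref{lem:realize} for each rule in the list of Lemma~\ref{lem:rule}, and let $N_0$ be the largest of the finitely many thresholds involved. Given $p$, let $\mathcal R$ consist of the pairs $(\bP\bF,\bP_\#p_{\bS})$, where $\bS\in\mathcal C$, $\bP$ is any permutation, and $\bF\in\mathcal K^N$ is the feature matrix of a sketch of $\bS$. The matrix $\bP\bF$ is the feature matrix of a sketch of $\bP\bS\bP^\top$. So by Lemma~\ref{lem:rigid}, the hypothesis of Lemma~\ref{lem:rule} holds with $\omega=\omega_p(\varepsilon)$. Let $\Theta$ be the resulting rule.

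For each $\bS\in\mathcal C$, Lemma~\ref{lem:sketch} shows that the random features satisfy $\W(\nu^\Theta_{\bF},p_{\bS})\le\omega+\delta$ with probability at least $1-\eta$. This distance never exceeds $2$. By convexity, $\W(\E\,\nu^\Theta_{\bF},p_{\bS})\le\omega+\delta+2\sqrt\eta=\omega+3\delta$. Lemma~\ref{lem:realize} adds $3\delta$.
\end{proof}

The laws $p_{\bS}$ may be singular or multimodal; only their dependence on the graph enters the bound. A term of this kind is unavoidable. By the triangle inequality, an equivariant model that is $\Gamma$-Lipschitz in the graph has error at least $(\omega_p(\varepsilon)-\Gamma\varepsilon)/2$. When $\mathcal C$ is a single nominal graph, the modulus measures how far the target is from being invariant under approximate automorphisms.

Since $\mathcal U$ does not depend on $N$, the minimum distance method of Yatracos \cite{yatracos} gives a sample bound free of the graph size, even with only one signal per graph. Let $\W_1$ be the Wasserstein-1 distance for $|\cdot|_N$, and put $\bar\pi^u_{\bS}\coloneqq\clip_\#\pi^u_{\bS}$.

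\begin{corollary}
In the setting of Theorem~\ref{thm:main}, observe $n$ independent pairs $(\bS_l,\bx_l)$, with $\bS_l$ drawn from a discrete law on $\mathcal C$ and $\bx_l\sim p_{\bS_l}$. There is an estimator $\hat u\in\mathcal U$ such that, with probability at least $1-2|\mathcal U|^3e^{-n\delta^2/8}$,
\[
\E_{\bS}\,\W_1(\bar\pi^{\hat u}_{\bS},p_{\bS})\le3\omega_p(\varepsilon)+20\delta .
\]
\end{corollary}

\begin{proof}
For $v,v'\in\mathcal U$, Kantorovich duality gives a $1$-Lipschitz $g^{vv'}_{\bS}$, vanishing at $\mb0$, whose integral against $\bar\pi^v_{\bS}-\bar\pi^{v'}_{\bS}$ is their $\W_1$ distance. Let $\hat u$ minimize
\[
\max_{v,v'}\Big|\frac1n\sum_l\Big(g^{vv'}_{\bS_l}(\bx_l)-\int g^{vv'}_{\bS_l}\,d\bar\pi^u_{\bS_l}\Big)\Big|
\]
over $u\in\mathcal U$. The summands lie in $[-2,2]$. By Hoeffding's inequality, all $|\mathcal U|^3$ averages are within $\delta$ of their means with the stated probability. Let $u^\ast$ be given by Theorem~\ref{thm:main}, and put $e_0=\omega_p(\varepsilon)+6\delta$. The means for $u^\ast$ are at most $e_0$ in absolute value, so those for $\hat u$ are at most $e_0+2\delta$. Taking $(v,v')=(\hat u,u^\ast)$ gives $\E_{\bS}\W_1(\bar\pi^{\hat u}_{\bS},\bar\pi^{u^\ast}_{\bS})\le2e_0+2\delta$, and the triangle inequality concludes.
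\end{proof}

\section{Universal Graph Filters}\label{sec:filters}

We can now settle the design of the noise filter on dense graphs. A good filter should reach every stable and transferable family, and no other.

\begin{theorem}\label{thm:char}
Fix $B\ge2$. For a real polynomial $f$, the following are equivalent.
\begin{enumerate}
\item[(a)] A family on the dense GSOs is generable with $f$ if and only if it is stable and transferable.
\item[(b)] $f(0)=f'(0)=0$, and $f$ has no other root in $[-1,1]$.
\end{enumerate}
In particular, (a) holds for $f(\bS)=(\bI-\mb L)^2$, and for no filter of lower order.
\end{theorem}

\begin{proof}
Assume (b). By Propositions~\ref{prop:stable} and~\ref{prop:transfer}, the laws $\pi^u$ of every network satisfy both the stability and the transferability condition. By the triangle inequality, so does every generable family.

Conversely, let $p$ be stable and transferable, and let $\delta\in(0,\frac12]$. Choose $\varepsilon$ such that $\omega_{p,N}(\varepsilon)\le\delta$ for all large $N$. By (b), all dense GSOs satisfy \eqref{eq:admissible} with a larger constant in place of $B$. By Theorem~\ref{thm:main}, for every large $n$ some $u\in\mathcal U$ has error at most $7\delta$ on $\mathcal D_{n!}$. As $\mathcal U$ is finite, one $u$ serves infinitely many $n$. Given $\bS\in\mathcal D_N$, pick such an $n\ge N$ and put $r=n!/N$. Then
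\[
\W(\pi^u_{\bS},p_{\bS})\le\W(\pi^u_{\bS},\pi^{u\,[r]}_{\bS})+7\delta+\W(p^{[r]}_{\bS},p_{\bS}).
\]
The first and last terms tend to zero uniformly as $N\to\infty$, by Proposition~\ref{prop:transfer} and transferability. Hence $p$ is generable, and (a) holds.

Now suppose that (b) fails. There are three cases.

\emph{Case 1: $f(0)\ne0$.} Take $\bS=\bJ$, so that $\|f(\bS)\|_F^2\ge(N-1)f(0)^2$. By It\^o's formula and \eqref{eq:lip}, $v(t)=1+\E|\bx_t|_N^2$ satisfies $v'\ge-3\ell v+\|\bSig_t\|_F^2/N$. Thus $v(1)\to\infty$ with $N$ for every network, and no family is generable.

\emph{Case 2: $f(0)=0$ and $f'(0)\ne0$.} Let $p$ be the law of the clipped output with zero drift. Since $\|f(\bS)\|_F$ is bounded on dense GSOs, Step 1 in the proof of Lemma~\ref{lem:realize} shows that $p$ is generable. For $N$ a power of two, let $\mb H$ be the symmetric Sylvester--Hadamard matrix of order $N/2$, and put
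\[
\mb R=\frac1N\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes\mb H .
\]
Then $\mb R\bJ=\mb0$, $\|\mb R\|=\sqrt{2/N}$ and $(\mb R^2)_{ii}=1/N$. Both $\bJ$ and $\bJ+\mb R$ are dense, and $f(\bJ+\mb R)=f(1)\bJ+f(\mb R)$. Before clipping, each entry of the output is a centered Gaussian. Its variance is $(5+f(1)^2)/3$ on $\bJ$, and is larger by $f'(0)^2/3+o(1)$ on $\bJ+\mb R$. So the second moments after clipping stay apart while $\|\mb R\|\to0$, and $p$ is not stable.

\emph{Case 3: $f(0)=f(\lambda_0)=0$ with $0<|\lambda_0|\le1$.} Let $\mb s\in\{\pm1\}^N$ be balanced, and take the two-community GSO $\bS=\bJ+\lambda_0\mb s\mb s^\top/N$. Then $f(\bS)=f(1)\bJ$, so the first two phases add only constant signals. Conditionally on these, the law of $\bx_1$ is invariant under exchanging the communities. Hence $\mb s^\top\bx_1/N$ has conditional mean zero, and by \eqref{eq:poincare} it has variance $O(1/N)$. Under $p^\star_{\bS}$, this $1$-Lipschitz statistic has a law that is independent of $N$ and is not concentrated at zero. So $p^\star$ is not generable.
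\end{proof}

Together with Proposition~\ref{prop:stable}, this shows that stability in distribution can be upgraded to stability of samples. At any prescribed accuracy, a stable and transferable target has a generator whose output for a shared seed is Lipschitz in the graph in RMS, with a constant independent of $N$. Variation under a shared seed is the measure of robustness used in the experiments of \cite{source}.

On sparse graphs, the many small eigenvalues of $\bS$ can make $\|\bS^2\|_F$ diverge. Raising the filter order removes this problem.

\begin{proposition}\label{prop:sparse}
For $\tau\in(0,\frac12)$ and every $N$, there is a polynomial $f$ of order $O(\tau^{-2}\log(N/\tau))$ with $f\ge1$ for $2\tau\le|\lambda|\le1$, such that all $\bS,\tilde\bS\in\mathcal G_N(B,\tau/2)$ satisfy
\[
\|f(\bS)\|_F\le6B/\tau^2,\qquad\|f(\bS)-f(\tilde\bS)\|_F\le(6B/\tau^2)\,\|\bS-\tilde\bS\| .
\]
\end{proposition}

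\begin{proof}
Let $g(\lambda)=(2|\lambda|/\tau-3)_+$, and take its Bernstein polynomial $f(\lambda)=\E\,g(s_K/K)$, where $s_K$ is a sum of $K$ independent signs of mean $\lambda$. Jensen's inequality gives $f\ge g$. Also
\[
f'(\lambda)=\tfrac K2\,\E\big[g\big((s_{K-1}+1)/K\big)-g\big((s_{K-1}-1)/K\big)\big].
\]
Hence $|f|,|f'|\le2/\tau$ on $[-1,1]$. Since $g$ vanishes for $|\lambda|\le3\tau/2$, Hoeffding's inequality gives $|f|,|f'|\le N^{-1/2}$ on $[-\tau,\tau]$ for some $K$ of the stated order.

By Weyl's inequality and $\|\bS_0\|_F\le B$, at most $r=4B^2/\tau^2$ eigenvalues of $\bS$ lie outside $[-\tau,\tau]$, and likewise for $\tilde\bS$. So $\|f(\bS)\|_F^2\le4r/\tau^2+1$. In the two eigenbases, the entries of $f(\bS)-f(\tilde\bS)$ are those of $\bDel=\bS-\tilde\bS$ multiplied by divided differences of $f$. Outside at most $r$ rows and $r$ columns, these factors are at most $N^{-1/2}$ in absolute value. Therefore
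\[
\|f(\bS)-f(\tilde\bS)\|_F^2\le(8r/\tau^2)\|\bDel\|^2+\|\bDel\|_F^2/N\le(32B^2/\tau^4+1)\|\bDel\|^2 .\qedhere
\]
\end{proof}

Since $\tau$ in \eqref{eq:params} does not depend on $B$, Theorem~\ref{thm:main} applies to this filter with $6B/\tau^2$ in place of $B$. By Proposition~\ref{prop:stable}, the resulting models are stable on $\mathcal G_N(B,\tau/2)$ with constants independent of $N$. For bounded degree, \eqref{eq:admissible} requires logarithmic order. Indeed, on a $d$-regular graph each row of a filter of order $K$ has at most $(d+1)^K$ nonzero entries, so $Nf(1)^2=\|f(\bS)\mb1\|^2\le(d+1)^K\|f(\bS)\|_F^2$.

Some restriction on the graphs is needed for any architecture. Suppose that $r!$ divides $N$. For $j\le r$, let $\bS_j$ be the normalized adjacency matrix of $j$ equal cliques with loops. These are projectors of different ranks, so they are at distance at least $1$ under any relabeling. Assigning the constant signal $\pm\mb1$ to each $\bS_j$ gives $2^r$ families with $\omega_p(\frac12)=0$. No model has error less than $1$ for two of them. The list in Theorem~\ref{thm:main} must therefore grow with $B$.

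\section{Conclusion}\label{sec:concl}

On dense graphs, stability and transferability are exactly what a family of bounded signal distributions needs in order to be generated by a GNN diffusion of fixed size. The conclusion depends on where the graph filter is placed. It fails when only the drift and the initial distribution are filtered, and it holds for a second-order filter in the noise.

Our results are uniform in the graph size but not efficient in the accuracy. The list $\mathcal U$, the threshold $N_0$ and the stability constants of the networks grow rapidly as $\varepsilon,\delta\to0$. The networks also use a global readout, and we do not show that flow or bridge matching finds them. Practical rates for structured targets, and a regression objective with the same guarantee, remain open.

\end{document}
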